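# The wisdom of unequal crowds: Using differences in expertise to correct crowd bias without meta-predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowd can be confidently wrong, and the distribution of its forecasts on one question cannot reveal whether it is. The accepted remedy is to collect meta-predictions, which works when forecasters understand one another. We show that differences in expertise can do the same job. We use the expert–novice model of Wilkening et al. (2022), with conditionally independent, inconclusive signals and strictly better-informed experts. Our algorithm needs only probability forecasts and a marker: a variable that is correlated with expertise, in an unknown direction, and is otherwise unrelated to the forecasts. Confidence on a second, unresolved question can serve. Reports may be biased and noisy, provided that the distortions are bounded, smooth, increasing and independent of expertise. The algorithm is correct in large crowds whenever the average distortion has curvature below one on the log-odds scale. At curvature one, no algorithm has such a guarantee. We then give every forecaster an arbitrary increasing scale of her own. If infinitely many forecasters rank an infinite i.i.d. sequence of questions, with answers drawn from their priors, then the rankings and the name of one expert determine every answer, prior and posterior.

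*Key words:* wisdom of crowds, expertise, miscalibration, identification, aggregation

## 1. Introduction

Averaging many judgments removes the errors that people make independently and leaves the errors that they share. When everyone sees the same misleading cue, a crowd of any size can be unanimous and wrong. Prelec et al. (2017, Theorem 1) proved that the forecasts cannot expose this. Even for an infinite crowd of Bayesians, the distribution of posteriors on one question is compatible with either answer (see also Arieli et al. 2020).

The literature has responded by asking forecasters about each other. Such meta-predictions drive the Surprisingly Popular algorithm of Prelec et al. (2017), the pivoting method of Palley and Soll (2019), and the procedures of Chen et al. (2021) and Libgober (2021). Wilkening et al. (WMH, 2022) brought expertise into this framework. Their crowd contains unlabelled experts and novices, ranked in the sense of Blackwell (1953). Their Surprisingly Confident (SC) algorithm corrects a biased prior and draws a larger expected contribution from experts in both states.

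These guarantees ask a great deal of the crowd. In the model of WMH, novices know how many experts there are and what the experts would see in each state. The guarantee for miscalibrated forecasters assumes that they correctly anticipate one another's miscalibration. We ask whether shared bias can be removed when forecasters know nothing about each other and no outcome has ever been observed.

The hidden experts make this possible. Consider a Bayesian's odds on the wrong answer. Given the true state, their mean equals the prior odds, however well informed she is. The mean of her odds on the right answer rises with her information. A crowd with unequal expertise therefore treats the two answers asymmetrically, whatever its prior.

Our first result turns this asymmetry into an algorithm. We keep the conditional independence of WMH, and assume that no signal is conclusive and that experts are strictly better informed. Besides the forecasts, the algorithm uses one marker of expertise whose direction need not be known. The marker can be built from a second unresolved question, if the experts are the same and reporting errors are independent across the two. Forecasters may distort their evidence through unknown random functions that are bounded, smooth, increasing and independent of expertise and of the marker. If the average distortion $c$ satisfies $|c''|<c'$ on the log-odds scale, the algorithm is correct in large crowds, even when every forecaster favours the wrong answer.

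Our second result shows that this condition is sharp. When $|c''|=c'$ is allowed, a true statement and a false one can generate identical data. The order of the required sample size in the strength of the expertise contrast is also optimal.

Our third result removes the restriction on distortions in exchange for more questions. Each forecaster only ranks an infinite sequence of independently drawn questions by her posterior. Priors and information services may vary arbitrarily across questions, and each answer is drawn from its prior. In an infinite crowd with a fixed set of experts, the rankings separate the two classes of forecasters. Once we know which class is the expert one, they determine every answer. A companion result allows noise that depends on expertise, for questions in general position.

Several ingredients are known. Better information moves expected posteriors towards the truth (Francetich and Kreps 2014, Kartik et al. 2021, WMH Proposition 4), and comparing respondents who are known to be better informed with the rest is an established empirical method (Bartels 1996). The closest identification argument we know is that of Lu (2019), who recovers an agent's beliefs and utilities from choices under two ranked information sources. We observe a single realised state and must identify that state. Kong et al. (2026) improve a predictor without labels by using a calibrated reference, which we do not have. Methods that learn from many unlabelled questions, such as those of Dawid and Skene (1979) and Lee and Danileiko (2014), treat agreement as evidence of accuracy and so follow a shared bias (see McCoy and Prelec 2017). To our knowledge, neither the curvature threshold nor identification from rankings has appeared before.

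Section 2 develops the algorithm and its limits. Section 3 treats many questions, and Section 4 concludes. Proofs are in the Appendix.

## 2. Theory

A statement is true ($y=1$) or false ($y=-1$). Each of $n\ge2$ forecasters is an expert ($t_i=E$) with probability $\theta\in(0,1)$ and a novice ($t_i=N$) otherwise. A forecaster of type $t$ receives a signal from an *information service* $Q^t=(Q^t_T,Q^t_F)$, which gives the signal's distribution in each state. Signals are independent given the state and the types. In this section signal sets are finite, and all probabilities are conditional on the realised state. We write $\mathbb E^t$ for the expectation for type $t$.

**Assumption 1.** *No signal is conclusive: $Q^t_T$ and $Q^t_F$ have the same null sets. Moreover, $Q^N$ is a garbling of $Q^E$, and $Q^E$ is not a garbling of $Q^N$.*

The *evidence* in a signal is its log-likelihood ratio $\lambda=\log(dQ^t_T/dQ^t_F)$. Let $I$ be the smallest interval containing all possible values of $\lambda$. A Bayesian's posterior odds $O$ equal her prior odds times $e^\lambda$.

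Call one law a *strict spread* of another if they are distinct, have the same mean, and every convex function has weakly larger expectation under the first. A strictly convex function then has strictly larger expectation, unless both expectations are infinite. We use Blackwell's (1953) theorem for two states in the following form.

**Blackwell's Theorem.** *Fix either state $y$. Under Assumption 1, $e^{-y\lambda}$ has mean one for both types, and its law for experts is a strict spread of its law for novices. Conversely, any two mean-one laws on $(0,\infty)$ that are related in this way arise from services satisfying Assumption 1.*

### 2.1. Confidence and expertise

We begin with a test for whether a function of the evidence is larger on average for experts. The *expertise gap* is
$$\delta:=\mathbb E^E[y\lambda]-\mathbb E^N[y\lambda].$$
It is positive because $y\lambda$ is a strictly convex function of $e^{-y\lambda}$.

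**Lemma 1.** *Under Assumption 1, if $f\in C^2(I)$ satisfies $f''+yf'\ge\varepsilon$ on $I$, then $\mathbb E^Ef(\lambda)-\mathbb E^Nf(\lambda)\ge\varepsilon\delta$.*

WMH require experts to be favoured in both states. In the same spirit, say that a function $w$ of a Bayesian posterior $P$ *favours experts* if $\mathbb E^Ew(P)\ge\mathbb E^Nw(P)$ in both states, for every common prior in $(0,1)$ and all services satisfying Assumption 1.

**Proposition 1.** *A function favours experts if and only if it is convex both in the odds $O=P/(1-P)$ and in $1/O$. No bounded nonconstant function does so. The function*
$$\frac1{P(1-P)}=2+O+\frac1O$$
*does so strictly.*

Familiar measures of confidence, such as $|P-\frac12|$, must therefore sometimes favour novices.

**Example 1.** The statement is true, the prior is $0.1$, and novices are uninformed. Experts receive a binary signal that is right with probability $3/4$, so their posterior is $1/4$ or $1/28$. Everyone votes false. The mean of $|P-\frac12|$ is $0.40$ for novices and about $0.30$ for experts. The mean of $1/(P(1-P))$ is $300/27$ for novices and $304/27$ for experts.

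### 2.2. Miscalibration and markers

Forecaster $i$ reports a probability $P_i$, with log-odds $Z_i=\log(P_i/(1-P_i))$. We do not require her to be Bayesian.

**Assumption 2.** *Reports satisfy $Z_i=h_i(\lambda_i)$, where the response functions $h_i\in C^2(I)$ are i.i.d. and independent of types and signals. For some unknown constants $0<b\le L$, we have $h_i'\ge b$ and $|h_i|,\,h_i',\,|h_i''|\le L$ on $I$.*

The response function absorbs the shared bias, a personal prior, over- or underreaction, and noise.

**Definition 1.** The *average distortion* is $c(\lambda):=\mathbb E[h_i(\lambda)]$, with the expectation taken over $h_i$. Its **curvature** is
$$\gamma:=\max_{\lambda\in I}\frac{|c''(\lambda)|}{c'(\lambda)}.$$

The condition $\gamma<1$ covers the standard biases below.

- Responses $\alpha_i+\beta_i\lambda$, as in Grether (1980), have $\gamma=0$. This holds for any degree of prior bias, overconfidence or underconfidence.
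- A forecaster who anchors her posterior $s$ reports $a_0+(a_1-a_0)s$, with $0\le a_0<a_1\le1$. Differentiation gives $h'=p_1-p_0$ and $h''=(1-p_1-p_0)h'$, where $p_1=a_1s/P$ and $p_0=(1-a_1)s/(1-P)$. As $0\le p_0<p_1\le1$, we have $|h''|<h'$.

The inequality $|h''|<h'$ survives mixing such forecasters and adding bounded independent noise to their log-odds.

Without further data, the crowd looks like a homogeneous one, and the impossibility theorem of Prelec et al. applies. We add one observed variable for each forecaster.

**Assumption 3.** *Each forecaster has a marker $X_i\in[0,1]$. The tuples $(t_i,X_i,\lambda_i,h_i)$ are i.i.d., $X_i$ and $Z_i$ are independent given $t_i$, and $\rho:=\operatorname{Cov}(X_i,\mathbb I_{\{t_i=E\}})\ne0$.*

The correlation may be weak and its sign is unknown. For instance, the marker may record which of two professions a forecaster belongs to, when it is unclear which profession knows more about the question. We call $\Delta:=|\rho|\delta$ the *contrast*.

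### 2.3. The Expert Contrast algorithm

Let $\widehat{\operatorname{Cov}}$ denote the sample covariance across forecasters.

**Definition 2.** The **Expert Contrast (EC) algorithm** with parameter $\kappa>0$ computes
$$A=\widehat{\operatorname{Cov}}\big(X,\cosh(\kappa Z)\big),\qquad B=\widehat{\operatorname{Cov}}(X,Z),$$
and predicts true if and only if $AB>0$.

The sign of $A$ says at which end of the marker the experts are concentrated. The sign of $B$ says which way the forecasts move towards that end. Since $1/(P(1-P))=2+2\cosh Z$, the choice $\kappa=1$ uses the weight in Proposition 1. A larger $\kappa$ supplies enough convexity to overcome miscalibration.

**Proposition 2.** *Suppose Assumptions 1–3 hold and $\gamma<1$. For every $\kappa\ge\kappa_0:=2L/b^2+1/b$, and in either state, the EC algorithm errs with probability at most*
$$\exp\left(-\frac{(n-1)\Delta^2(1-\gamma)^2b^2}{4L^2}\right)+\exp\left(-(n-1)\Delta^2e^{-2\kappa L}\right).\tag{1}$$
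*With $\kappa=\sqrt{\log n}$, which requires no knowledge of the environment, it is almost surely correct for all sufficiently large $n$.*

The algorithm extends to any finite set of answers. Say that answer $a$ beats $a'$ if $AB>0$ when $Z_i=\log(P_i(a)/P_i(a'))$. Exchanging the two answers reverses the sign of $AB$, so at most one answer beats all the others. If the hypotheses of Proposition 2 hold for the true answer paired with each rival, a union bound shows that the true answer beats them all in large crowds.

When no marker is available, a second question provides one. Its answer need not be known, and the crowd may be wrong about it too.

**Proposition 3.** *Suppose the same experts and novices answer two questions, each satisfying Assumptions 1 and 2. Given the two answers, suppose that forecasters are i.i.d., that a forecaster's two signals are independent given her type, and that her two response functions are independent of each other and of her type and signals. Let $\tilde Z_i$ be her reported log-odds on the second question.*

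*If $\gamma<1$ on the first question, then the EC algorithm with $X_i=\cosh(\kappa\tilde Z_i)$ and $\kappa=\sqrt{\log n}$ almost surely answers it correctly for all sufficiently large $n$.*

If both curvatures are below one, each question resolves the other.

### 2.4. The limits of correction

**Proposition 4.** *The following bounds apply to every algorithm based on reports and markers, even one that is told who the experts are.*

*(i) There are two environments satisfying Assumptions 1–3, with $\gamma=1$ and opposite answers, in which types, markers and reports have the same joint law. For every $n$, the algorithm errs with probability at least $1/2$ in one of them.*

*(ii) For each $\Delta\in(0,1/60]$ there are two environments satisfying Assumptions 1–3, with Bayesian forecasters, $b=L=1$ and contrast $\Delta$, in one of which the algorithm errs with probability at least $\frac14e^{-100n\Delta^2}$.*

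Curvature one is therefore the exact threshold. For fixed $b$, $L$, $\gamma<1$ and $\kappa\ge\kappa_0$, the order $\Delta^{-2}\log(1/\eta)$ of the crowd size that (1) requires for a small error probability $\eta$ cannot be improved in general.

The threshold has a simple source. In a true state, information spreads $-e^{-\lambda}$ without changing its mean. In a false state it does the same to $e^{\lambda}$. Both functions are increasing and have curvature one. A crowd that reports on these scales shows no difference in means between experts and novices.

## 3. Learning from many unresolved questions

Section 2 limits the curvature of distortions and requires them to be unrelated to expertise. It thus excludes crowds in which novices are more overconfident than experts. We now allow such crowds and ask what can be identified from many questions.

### 3.1. Arbitrary personal scales

There are countably infinitely many experts and novices, with fixed types. Questions $k=1,2,\dots$ are i.i.d. Each has a *context*, consisting of a prior $\pi_k\in(0,1)$ and two services that satisfy Assumption 1. Signals may now take values in any standard Borel space. The distribution of contexts, which we call the *environment*, is arbitrary and unknown. Given its context, statement $k$ is true with probability $\pi_k$, and signals are conditionally independent.

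Each forecaster reveals only how her Bayesian posteriors rank the statements, including ties. This information is available whenever she reports through a strictly increasing scale of her own, as in the rating model of Wang and Shah (2019). The scale may depend on her type in any way.

**Proposition 5.** *In this model, the following hold with probability one in every environment, using rules that do not depend on the environment.*

*(i) The rankings determine the division of the crowd into two classes.*

*(ii) The rankings and the name of one expert determine the answer and prior of every question, and every forecaster's posterior on every question.*

*(iii) If signal sets are finite and everyone reports through the same unknown strictly increasing scale, the reports also reveal which class is the expert one.*

*Moreover, suppose another environment produces the same law of rankings with the classes exchanged. Then the answer it assigns to a question is almost surely a function of the question's true context alone.*

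The last statement describes the only possible ambiguity. A rival account must take a feature of the shared background to be the truth. This can happen, so the name in part (ii) cannot always be dropped.

**Example 2.** A public cue $z=\pm1$ takes each value with probability $1/2$, and the prior is $(1+0.32z)/2$. Experts have posterior $0.1$ or $0.9$, and novices have posterior $0.3$ or $0.7$. Let $r=1$ if a forecaster has her higher posterior and $r=-1$ otherwise. Then
$$\Pr(y,z,r)=\tfrac18(1+\alpha ry)(1+\beta rz),$$
with $(\alpha,\beta)=(0.8,0.4)$ for experts and $(0.4,0.8)$ for novices. Exchanging $y$ with $z$, and experts with novices, leaves the law of the rankings unchanged. The two accounts disagree on 34% of the answers.

The proof of Proposition 5 pairs the distribution of ranks on each question with the one that the other answer would have produced. Two rival accounts give two pairings. We show that the pairings either coincide or fit together in groups of four, as in Example 2. The next inequality excludes groups of four when the accounts agree on who the experts are. Its weak form is classical (Fan and Lorentz 1954).

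**Lemma 2.** *For $j=1,2$, let $V_j$ and $W_j$ be positive, integrable, strictly increasing functions of one real random variable $u_j$. Suppose the laws of $V_1$ and $W_1$ are strict spreads of those of $V_2$ and $W_2$, respectively. If $\mathbb E[V_1W_1]<\infty$, then $\mathbb E[V_1W_1]>\mathbb E[V_2W_2]$.*

### 3.2. Noise that depends on expertise

Rankings allow any scale but no noise. For questions in general position we can allow both.

Suppose posteriors lie on a grid $0<s_1<\dots<s_m<1$ that is the same for all questions, and let $O_j=s_j/(1-s_j)$. A forecaster of type $t$ with posterior $s_j$ gives response $l$, from a finite set, with probability $R^t_{jl}$. The unknown matrices $R^E$ and $R^N$ are fixed across questions, and each has linearly independent rows. A binary marker, independent of responses given type, divides the crowd into two groups with different fixed shares of experts. The *data point* of a question is the pair of exact response distributions in these groups.

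Each question has its own common prior and services satisfying Assumption 1. The distributions $(\nu^E,\nu^N)$ of posteriors in its realised state lie in an affine space of dimension $d=2m-2$. By Blackwell's Theorem they lie in the hyperplane
$$H_y=\Big\{(\nu^E,\nu^N):\ \sum_j(\nu^E_j-\nu^N_j)O_j^{-y}=0\Big\}.$$
The questions are in *general position* if any $d$ of them with the same answer have affinely independent pairs. This holds almost surely when the pairs are drawn independently from densities on these hyperplanes.

**Proposition 6.** *Suppose the questions are in general position and at least $4m-5$ of them have each answer. Then exactly one pair of hyperplanes in the affine hull of the data points covers those points. One contains precisely the true statements and the other precisely the false ones. Hence one known answer determines all the others.*

Finding the hyperplanes is an instance of subspace clustering (Vidal et al. 2005).

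## 4. Conclusion

WMH showed that meta-predictions can correct a biased crowd while favouring its hidden experts. We have shown that the hidden experts can supply the correction themselves. With one marker of expertise, forecasts identify the answer up to a sharp limit on miscalibration. With an infinite stream of questions and the name of one expert, rankings suffice.

The two approaches rest on different assumptions. The SC algorithm needs no marker and tolerates any increasing average distortion, but it requires accurate beliefs about other forecasters. The EC algorithm requires no such beliefs, but it needs a valid marker and distortions that are unrelated to expertise. Both rely on conditionally independent signals.

Our results are theoretical. The bound (1) is weak when reports are extreme, and Section 3 establishes identification without giving sample sizes. Proposition 3 can be tested on existing datasets in which the same people gave probabilities for several questions.

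## Appendix: Proofs

### Lemmas 1–2

**Proof of Lemma 1.** Put $g(\lambda)=f(\lambda)-\varepsilon y\lambda$, so that $g''+yg'\ge0$. With $r=e^{-y\lambda}$,
$$\frac{d^2}{dr^2}\,g(-y\log r)=\frac{g''+yg'}{r^2}\ge0.$$
Thus $g$ is convex in $r$. Blackwell's Theorem gives $\mathbb E^Eg\ge\mathbb E^Ng$, which is the claim. ∎

**Proof of Lemma 2.** Let $v_j$ and $w_j$ be the right-continuous quantile functions of $V_j$ and $W_j$. Since both variables increase in $u_j$, we have $\mathbb E[V_jW_j]=\int_0^1v_jw_j$. Since they increase strictly, $w_1$ is constant on an open interval only if $v_1$ is.

Put $G(p)=\int_p^1(v_1-v_2)$. Convex order is equivalent to the ordering of integrated upper quantiles, given equal means (Shaked and Shanthikumar 2007, Section 3.A). Hence $G\ge0$ and $G(0)=G(1)=0$. Also $G\not\equiv0$, because the laws differ. By Tonelli's theorem,
$$\int_0^1v_jw_1=w_1(0+)\int_0^1v_j+\int_{(0,1)}\Big(\int_p^1v_j\Big)\,dw_1(p).$$
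This is finite for $j=1$, so subtraction gives $\int v_1w_1-\int v_2w_1=\int G\,dw_1$.

Let $J$ be a component of the open set $\{G>0\}$. If $w_1$ were constant on $J$, then $v_1$ would be too, and $v_2-v_1$ would be nondecreasing there. Then $G$ would be convex on $J$ and zero at its endpoints, contradicting $G>0$. So $dw_1$ gives positive mass to $J$, and $\int v_1w_1>\int v_2w_1$.

The same integration, now against $dv_2$, gives $\int v_2w_1\ge\int v_2w_2$. ∎

### Propositions 1–6

**Proof of Proposition 1.** In state $y$, $O^{-y}$ is a constant multiple of $e^{-y\lambda}$. Convexity in both $O$ and $1/O$ is therefore sufficient, by Blackwell's Theorem. The function $2+O+1/O$ is strictly convex in each.

For necessity, fix $y$, distinct $r_1,r_2>0$, and $r_0=pr_1+(1-p)r_2$ with $p\in(0,1)$. Choose the prior so that $O^{-y}=r_0$ for an uninformed forecaster. Let novices be uninformed, and let experts have $O^{-y}=r_1$ or $r_2$ with probabilities $p$ and $1-p$. Such services exist by Blackwell's Theorem. Favouring experts in all these cases is exactly convexity in $O^{-y}$.

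Finally, a bounded convex function on $(0,\infty)$ is nonincreasing. A function that is nonincreasing in both $O$ and $1/O$ is constant. ∎

**Proof of Proposition 2.** By Assumption 3, for any bounded measurable $\phi$,
$$\operatorname{Cov}(X,\phi(Z))=\rho\,\big(\mathbb E^E\phi(Z)-\mathbb E^N\phi(Z)\big).\tag{2}$$

The bounds in Assumption 2 allow differentiation under the expectation, so $c\in C^2(I)$ and $c'\ge b$. The function $f=yc$ satisfies $f''+yf'=yc''+c'\ge(1-\gamma)b$. Since $\mathbb E^tZ=\mathbb E^tc(\lambda)$, Lemma 1 gives
$$y\,(\mathbb E^EZ-\mathbb E^NZ)\ge(1-\gamma)b\delta.\tag{3}$$

Next fix a realisation $h$ and let $f=\cosh(\kappa h)$. For $\kappa\ge\kappa_0$,
$$f''+yf'=\kappa^2(h')^2\cosh(\kappa h)+\kappa(h''+yh')\sinh(\kappa h)\ge(\kappa^2b^2-2\kappa L)\cosh(\kappa h)\ge1.$$
Apply Lemma 1 and average over $h$, whose law is the same for both types. This gives
$$\mathbb E^E\cosh(\kappa Z)-\mathbb E^N\cosh(\kappa Z)\ge\delta.\tag{4}$$

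Let $e=\operatorname{sign}\rho$. The sample covariance is unbiased, so (2)–(4) give $\mathbb E[eA]\ge\Delta$ and $\mathbb E[eyB]\ge(1-\gamma)b\Delta$. If $eA>0$ and $eyB>0$, then $yAB>0$ and the prediction is correct.

The sample covariance of $X$ and a variable $V$ is a U-statistic with kernel $\frac12(X_i-X_j)(V_i-V_j)$. If $V$ ranges over an interval of length $R$, so does the kernel. By Hoeffding (1963, Section 5), a deviation of at least $\tau$ from the mean in a given direction has probability at most
$$\exp(-2\lfloor n/2\rfloor\tau^2/R^2)\le\exp(-(n-1)\tau^2/R^2).$$
Taking $R=2L$ for $B$ and $R=e^{\kappa L}$ for $A$ yields (1).

If $\kappa=\sqrt{\log n}$, then for large $n$ we have $\kappa\ge\kappa_0$, and (1) is at most $2e^{-\sqrt n}$. The Borel–Cantelli lemma completes the proof. ∎

**Proof of Proposition 3.** Choose $b$ and $L$ to serve both questions, and let $\tilde\delta>0$ be the expertise gap on the second. Multiplying the marker by a positive constant does not change the prediction, so we may take $X_i=e^{-\kappa L}\cosh(\kappa\tilde Z_i)\in[0,1]$. This marker is independent of $Z_i$ given $t_i$. For $\kappa\ge\kappa_0$, inequality (4), which did not use curvature, gives
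$$\rho\ge\theta(1-\theta)e^{-\kappa L}\tilde\delta>0.$$
So (1) applies with $\Delta\ge\theta(1-\theta)e^{-\kappa L}\delta\tilde\delta$. With $\kappa=\sqrt{\log n}$, the bound is again at most $2e^{-\sqrt n}$ for large $n$, and the Borel–Cantelli lemma applies. ∎

**Proof of Proposition 4.** (i) In the first environment, take any finite services satisfying Assumption 1 and any valid marker. Let the statement be true and let everyone use $h(\lambda)=1-e^{-\lambda}$. Then $Z$ has mean zero for both types, and its law for experts is a strict spread of its law for novices.

Choose $\eta>0$ so small that $1+\eta Z$ is always positive. By Blackwell's Theorem there are services satisfying Assumption 1 under which, in the false state, $e^{\lambda}$ has the law of $1+\eta Z$ for each type. The second environment has these services, a false statement, the response function $(e^\lambda-1)/\eta$, and the same law of types and markers.

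Both response functions satisfy Assumption 2 and have curvature one. The law of the report given type and marker is the same in the two environments.

(ii) Let $\theta=1/2$, $X_i=\mathbb I_{\{t_i=E\}}$ and $\varepsilon=2\Delta/\log2<1/18$. Let posterior odds take the values $(\frac12,1,2)$, and put $\xi_1=(1,-3,2)$ and $\xi_{-1}=(2,-3,1)$. In the environment with answer $y$, give experts the distribution $(\frac13,\frac13,\frac13)+\varepsilon\xi_y$ and novices the distribution $(\frac13,\frac13,\frac13)-\varepsilon\xi_y$.

For both types $O^{-y}$ has mean $7/6$. The experts' law is obtained from the novices' by moving mass from the middle value to the two ends, so it is a strict spread. These are therefore Bayesian posteriors under Assumption 1, with prior odds $(6/7)^y$. We have $b=L=1$, $\rho=1/4$ and $\delta=2\varepsilon\log2$, so the contrast is $\Delta$.

Given the type, the report distributions in the two environments differ by $\pm\varepsilon(-1,0,1)$, and all their entries are at least $1/6$. The Kullback–Leibler divergence per forecaster is at most the $\chi^2$ divergence, hence at most $12\varepsilon^2\le100\Delta^2$. For two laws with divergence $D$, the two error probabilities of any test sum to at least $\frac12e^{-D}$ (Tsybakov 2009, Chapter 2). Taking $D\le100n\Delta^2$ proves the claim. ∎

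**Proof of Proposition 5.** Only the laws of posteriors matter. We therefore identify a context with the pair of laws of posterior odds in the false state, and an environment with a Borel distribution over such pairs.

*Step 1: Ranks.* Let $O_{ik}$ be the posterior odds of forecaster $i$ on question $k$. Let $F_t$ be their distribution function for type $t$ on a random question, and let $q_t$ be its left-continuous quantile function.

By the Glivenko–Cantelli theorem, the limiting fraction of questions that $i$ ranks weakly below $k$ is $u_{ik}=F_{t_i}(O_{ik})$. So $u_{ik}$ is observed. Almost surely $O_{ik}=q_{t_i}(u_{ik})$, and $u_{ik}$ lies in $U_{t_i}$, where
$$U_t=\{u\in(0,1]:\ 0<q_t(u)<\infty,\ F_t(q_t(u))=u\}.$$
The function $q_t$ is strictly increasing on $U_t$.

*Step 2: Classes.* Let $\mu^t$ be the law of the rank $u$ for type $t$, given a question's context and answer. Suppose $\mu^E=\mu^N$ almost surely. Then $(y,u)$ has the same law for both types. The odds of truth given $u$ are $q_t(u)$, so $q_E=q_N$ almost everywhere under the law of $u$. The two types then have the same law of odds on almost every question, contrary to Assumption 1. Hence for some rational $v$,
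$$D(v):=\mathbb E\big[(\mu^E[0,v]-\mu^N[0,v])^2\big]>0.$$

For $i\ne l$, the limiting frequency of questions with $u_{ik}\le v$ and $u_{lk}\le v$ is $a_{il}(v)=\mathbb E\big[\mu^{t_i}[0,v]\,\mu^{t_l}[0,v]\big]$. If $i$ and $j$ have the same type, then $a_{il}(v)=a_{jl}(v)$ for all rational $v$ and all $l\ne i,j$. If $i$ is an expert and $j$ a novice, then $a_{il}(v)-a_{jl}(v)$ is larger by $D(v)$ for an expert $l$ than for a novice $l$, so it is not always zero. This proves (i).

Number the classes 1 and 2, with forecaster 1 in class 1. The *profile* of a question is the pair $x=(\mu_1,\mu_2)$ of its rank laws in the two classes. Empirical distributions across forecasters reveal every profile. Empirical distributions across questions then reveal the law $\Pi$ of the profile.

An *explanation* of $\Pi$ is an environment, together with a choice of expert class, that generates $\Pi$. It comes with odds functions $q=(q_1,q_2)$ and sets $U_1,U_2$ as in Step 1.

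*Step 3: Pairing.* Let $f=(f_1,f_2)$ be a pair of positive functions. Products and powers of pairs are taken coordinatewise. Say that $x$ *balances* $f$ if $\int f_1\,d\mu_1=\int f_2\,d\mu_2<\infty$. In that case write $\langle f,x\rangle$ for the common value, and define the profile
$$f\cdot x=(f_1\mu_1,\ f_2\mu_2)/\langle f,x\rangle.$$

Fix an explanation. On a question with answer $y$, the law of $q^{-y}$ in the expert class is a strict spread of its law in the other class. The reciprocal is strictly convex, so
$$x\text{ balances }q^{-y}\text{ and does not balance }q^{y}.\tag{5}$$
In particular, the answer is a measurable function $y(x)$ of the profile.

Define $\sigma x=q^{-y(x)}\cdot x$. A context with prior $\pi$ produces a profile $x_T$ or $x_F$ according to the answer. Bayes' rule gives
$$\sigma x_F=x_T,\quad\sigma x_T=x_F,\quad\langle q,x_F\rangle=\frac{\pi}{1-\pi},\quad\langle q^{-1},x_T\rangle=\frac{1-\pi}{\pi}.$$
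So $\sigma$ is an involution that reverses $y$. Conditioning on the context shows that, for every measurable $g\ge0$,
$$\int g\,d\Pi=\int g(\sigma x)\,\langle q^{-y(x)},x\rangle\,d\Pi(x).\tag{6}$$
It follows that the preimage of a $\Pi$-null set under $\sigma$ is null.

Now take a second explanation, with objects $q'$, $U'_j$, $y'$ and $\sigma'$. Discard the null set of profiles where, for either explanation, the spread relation, (5) or the involution properties fail, or where $\mu_j(U_j\cap U_j')<1$ for some $j$. Discard also its preimages under all finite compositions of $\sigma$ and $\sigma'$. The remaining set has full measure and is invariant under both maps. We work on this set.

*Step 4: Two kinds of profile.* Suppose $y'(\sigma x)=y'(x)$. Put $f=q^{-y(x)}$ and $f'=(q')^{-y'(x)}$. By (5), $x$ balances $f$ and $f'$, and $\sigma x=f\cdot x$ balances $f'$. Therefore
$$x\text{ balances }ff'.\tag{7}$$
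It follows that $\sigma'x=f'\cdot x$ balances $f$. By (5), $y(\sigma'x)=y(x)$. The converse holds by symmetry, so we can define
$$S:=\{x:y'(\sigma x)=y'(x)\}=\{x:y(\sigma'x)=y(x)\}.$$
The first description shows that $S$ is invariant under $\sigma$, and the second that it is invariant under $\sigma'$. On $S$, each map reverses its own answer and preserves the other. Off $S$, each map reverses both.

*Step 5: If $S$ is nonempty, the explanations name different expert classes.* Starting from any point of $S$ and applying $\sigma$ and $\sigma'$ as needed, we find $x\in S$ with $y(x)=y'(x)=-1$. By (7),
$$\int q_1q_1'\,d\mu_1=\int q_2q_2'\,d\mu_2<\infty.$$
Suppose both explanations name the same expert class, say class 1. Lemma 2, with $u_j\sim\mu_j$, $V_j=q_j(u_j)$ and $W_j=q_j'(u_j)$, then makes the left side strictly larger. This is a contradiction.

*Step 6: Off $S$, the explanations agree.* For signs $\alpha,\beta$, let $\Gamma_{\alpha\beta}=\{x\notin S:y(x)=\alpha,\ y'(x)=\beta\}$. Fix a class $j$ and define the finite measures $M_{\alpha\beta}=\int_{\Gamma_{\alpha\beta}}\mu_j\,d\Pi$. Apply (6) and its primed version to the functions $g(x)=\mathbb I_{\Gamma_{\alpha\beta}}(x)\,\mu_j(K)$, for Borel sets $K$. Both maps reverse both answers off $S$, so
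$$M_{+-}=q_jM_{-+},\qquad M_{-+}=q_j'M_{+-},\qquad M_{++}=q_jM_{--}=q_j'M_{--}.\tag{8}$$

The first two identities give $q_jq_j'=1$ almost everywhere under $M_{+-}$. This product is strictly increasing on $U_j\cap U_j'$, so $M_{+-}$ is concentrated on at most one point. Take $j$ to be the expert class of the first explanation. Its rank law is never a point mass, because a point mass is not a strict spread of any law. Hence $\Pi(\Gamma_{+-})=0$, and by (8) also $\Pi(\Gamma_{-+})=0$.

So $y=y'$ almost everywhere off $S$. The last identity in (8) shows that $q_j=q_j'$ holds $\mu_j$-almost everywhere, for both $j$ and almost every $x\notin S$. At such a profile the explanations give each class the same law of odds. They therefore give the same prior, whose odds are $\langle q^{-y},x\rangle^{-y}$. They also name the same expert class, since two laws cannot be strict spreads of each other.

*Step 7: Conclusion.* If two explanations name the same expert class, then $S$ is empty by Step 5. By Step 6 they agree almost surely on answers, priors and posteriors. For each law $\Pi$ and expert class that admit an explanation, fix one in advance. Apply it to the observed profiles and ranks. There are countably many questions and forecasters, so almost surely all its outputs are correct. This proves (ii).

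If the explanations name different expert classes, Step 6 forces $\Pi(S)=1$. Then $y'(x_T)=y'(x_F)$ for almost every true context, which proves the final statement.

For (iii), take any question and consider the lowest report whose frequency differs between the classes. On a common increasing scale, it corresponds to the smallest or the largest value $r_0$ of $r=O^{-y}$ at which the two finite laws differ. Apply the spread relation to the convex function $(r_0+\varepsilon-r)_+$ in the first case and $(r-r_0+\varepsilon)_+$ in the second. For small $\varepsilon>0$, the difference in expectations is $\varepsilon$ times the difference in mass at $r_0$. So this report is more frequent among the experts. ∎

**Proof of Proposition 6.** A group with expert share $\theta_g$ has response distribution $\theta_g\nu^ER^E+(1-\theta_g)\nu^NR^N$. The two shares differ and both matrices have independent rows. The data point is therefore an injective linear function of $(\nu^E,\nu^N)$, and it suffices to prove the claim for these pairs.

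As in (5), a question with answer $y$ lies in $H_y$ and not in $H_{-y}$. By general position, any $d$ questions with answer $y$ affinely span $H_y$. Together, the questions thus span the whole $d$-dimensional space.

Suppose two hyperplanes cover all the questions. At least $4m-5=2d-1$ questions have answer $y$, so one of the hyperplanes contains $d$ of them and equals $H_y$. This holds for both answers, so the two hyperplanes are $H_1$ and $H_{-1}$. ∎
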